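# A Deterministic Proof of the Error Bounds for Simultaneous Change-point Detection in High Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Song's $L_2$ theorem for the group fused lasso with general basis functions and dependent noise. The original argument needs a union bound and a Bernstein inequality for $\beta$-mixing sequences. Ours needs one test vector, the optimality conditions and the Cauchy–Schwarz inequality. It gives all three bounds with smaller constants, with probability one, and for arbitrary bounded noise. The constant in the penalty depends on the size of the features, and an example shows that it must. Related arguments give a bound for unbounded noise and, from second moments alone, exact recovery of the change points with probability tending to one.

## 1 Introduction

Large panels of economic series often change regime at common dates. The group fused lasso of Bleakley and Vert [2] looks for these dates by penalizing the Euclidean norm of each cross-sectional jump. Song [14] extends it to signals expanded in basis functions and observed in temporally dependent noise. The general result there, [14, Theorem 1], bounds the prediction error, the estimation error and the number of selected change points in terms of a restricted eigenvalue $\kappa$. Our *goal* is to prove that theorem with no probability theory.

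The only earlier proof we know is the one in [14]. It follows the scheme of Bickel, Ritov and Tsybakov [1], in the group form of Lounici, Pontil, Tsybakov and van de Geer [8]. One first shows that the noise has a small correlation with every column of the design, and this confines the error to a cone. For dependent noise, that first step carries most of the weight. It uses the Bernstein inequality for $\beta$-mixing sequences in [4], or, in a companion theorem for unbounded noise, the inequality of Merlevède, Peligrad and Rio [9].

We remove the step by combining two known ideas. The first is that a cumulative-sum design has very small sparse eigenvalues. This goes back at least to Harchaoui and Lévy-Leduc [7] and is usually regarded as an obstacle. The second is that the lasso can be analyzed deterministically when the Euclidean norm of the noise is small relative to the penalty. The closest work here is that of Foucart, Tadmor and Zhong [6, Section 3], who derive a quadratic inequality from the optimality conditions and bound the support through the residual; see also [5]. Our observation is that the first fact supplies the hypothesis of the second. The admissible noise level is proportional to $1/\kappa$, and $\kappa$ is so small that every bounded noise sequence is admissible.

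The contributions are as follows. *First*, we prove [14, Theorem 1] for every realization of the noise. Three of its four noise assumptions are dropped, and the constants $16,16,64$ become $4,\frac94,9$. This is the main result, and its proof is independent of the rest of the paper. *Second*, the same computation gives the inequalities of [14, Theorem 2] without mixing, with a different, dimension-free probability bound. *Third*, we prove the recovery theorem [14, Theorem 3] using Markov's inequality as the only probabilistic tool. For this we use the primal–dual witness construction [15], the explicit form of the inverse Gram matrix (compare [2, 11, 13]), and a splitting of the noise along the active columns as in [3].

Section 2 fixes the model and the assumptions. Section 3 states the results and compares them with [14]. Section 4 gives two examples concerning the hypotheses. Complete proofs are in the appendix.

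## 2 Problem Setup

### 2.1 Problem Specification

We observe $p$ series at $n\geqslant2$ times,

$$Y_{jt}=\sum_{r=1}^m\bar X_{rt}\bar\beta_{jtr}+\varepsilon_{jt},\qquad 1\leqslant j\leqslant p,\quad 1\leqslant t\leqslant n. \tag{1}$$

The features $\bar X_{rt}$ are values of known basis functions. The examples in [14] are constants, low-degree polynomials and sinusoids, scaled so that $\sum_t\bar X_{rt}^2=n$. As in that paper, "the case $m=1$" means the piecewise constant model $\bar X_{1t}\equiv1$.

#### 2.1.1 A Compact Representation

Let $\beta^*_{jtr}=\bar\beta_{jtr}-\bar\beta_{j(t-1)r}$, with $\bar\beta_{j0r}=0$. Then $Y=X\beta^*+\varepsilon$, where

$$(X\beta)_{jt}=\sum_{r=1}^m\bar X_{rt}\sum_{t'\leqslant t}\beta_{jt'r}. \tag{2}$$

For $i=(t,r)$, write $\beta_i=(\beta_{jtr})_{j\leqslant p}\in\mathbb R^p$, and let $X_i$ consist of the corresponding $p$ columns of $X$. The Euclidean norm is $\|\cdot\|$, and $\|\beta\|_{2,1}=\sum_i\|\beta_i\|$. Given $\lambda>0$ and weights $w_i>0$, the estimator is any

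$$\hat\beta\in\arg\min_\beta\ \frac1{np}\|Y-X\beta\|^2+2\lambda\sum_iw_i\|\beta_i\|. \tag{3}$$

By convexity, $\hat\beta$ solves (3) if and only if it satisfies the KKT conditions

$$\frac1{np}X_i^\top(Y-X\hat\beta)=\lambda w_iz_i,\qquad \|z_i\|\leqslant1,\qquad z_i=\frac{\hat\beta_i}{\|\hat\beta_i\|}\ \text{ if }\hat\beta_i\neq0. \tag{4}$$

Put $\mathcal M(\beta)=\{i:\beta_i\ne0\}$ and $\mathcal M^*=\mathcal M(\beta^*)$, and let $\mathcal M_c^*$ be the complement of $\mathcal M^*$.

### 2.2 Assumptions on the Noise

Each theorem uses exactly one of the following conditions, imposed for all $j$ and $t$.

**N1** $|\varepsilon_{jt}|\leqslant M$.

**N2** $\mathrm P(|\varepsilon_{jt}|>y)\leqslant\exp(1-y^{\gamma_2})$ for all $y>0$, where $\gamma_2>0$.

**N3** $\mathsf E\big(\sum_{t\in I}\varepsilon_{jt}\big)^2\leqslant v|I|$ for every interval $I$ of times.

**Remark I:** N1 is Assumption A3 of [14], and N2 is its Assumption A6. The $\beta$-mixing assumptions of [14] give N3 with $v=\max(\sigma^2,M^2)$, directly from the variance bound A2 and from A3. Its $\tau$-mixing assumptions give N3 with $v=V$, a covariance sum whose definition and finiteness we recall at the end of the appendix.

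## 3 Main Results and Their Implications

Let $s=|\mathcal M^*|$, and let $\phi_{\max}$ be the largest eigenvalue of $X^\top X/n$. Following [10, 14], set

$$\kappa=\min\left\{\frac{\|X\Delta\|}{\sqrt n\,\|\Delta\|}:\ \Delta\ne0,\ \|\Delta_{\mathcal M_c^*}\|_{2,1}\leqslant3\|\Delta_{\mathcal M^*}\|_{2,1}\right\}. \tag{5}$$

We take $s\geqslant1$ throughout, and $\kappa>0$ in Section 3.1. Otherwise the bounds of [14] are undefined or infinite.

### 3.1 $L_2$ Bounds

In this subsection all $w_i=1$. The features enter only through

$$B=\min_{(t,r)\in\mathcal M^*}|\bar X_{rt}|.$$

**Theorem 1** (Bounds for $m\geqslant1$)**.** *Assume N1. Let $\lambda=M'\sqrt{\log(npm)/(np)}$, where $M'>0$ and*

$$M'\geqslant\frac{MB}{\sqrt{s\log(npm)}}. \tag{6}$$

*In particular, $M'\geqslant2MB$ suffices. Then, for every realization of the noise, every solution of (3) satisfies*

$$\frac1{np}\|X(\hat\beta-\beta^*)\|^2\leqslant\frac{4M'^2s\log(npm)}{\kappa^2n}, \tag{7}$$

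$$\frac1{\sqrt p}\|\hat\beta-\beta^*\|_{2,1}\leqslant\frac{9M's\sqrt{\log(npm)}}{4\kappa^2\sqrt n}, \tag{8}$$

$$|\mathcal M(\hat\beta)|\leqslant\frac{9\phi_{\max}}{\kappa^2}\,s. \tag{9}$$

**Remark II:** The estimator, the penalty and $\kappa$ are those of [14, Theorem 1], and (7)–(9) imply its inequalities (12)–(14). For features bounded by an absolute constant, as in the examples of [14], the threshold for $M'$ depends on $M$ alone. Moreover, $M'=M$ works for arbitrary features once $s\log(npm)\geqslant B^2$.

The statement in [14] does not display any dependence on the features, because its proof replaces the feature-weighted noise sums by unweighted ones. Example 1 shows that this dependence cannot be removed, even for normalized features and under all of A1–A4.

**Remark III:** The proof rests on the inequality

$$\kappa\leqslant B/\sqrt n. \tag{10}$$

This also limits what the theorem says. The right side of (7), like its counterpart in [14], is at least $4M'^2s\log(npm)/B^2$ and does not tend to zero. The rate $\log n/n$ read off in [14, Remark III] treats $\kappa$ as a constant, which (10) rules out. Vanishing rates require a different design constant; see [3] for a single series in Gaussian noise.

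For the case $m=1$, [14] uses a level

$$u=u(n)\geqslant\max\big\{(M_2(1+nV)n^\delta)^{1/2},\ (M_3n^{1+\delta})^{1/2}\big\} \tag{11}$$

with positive constants $\delta,M_2,M_3$. We state the next two results for a general deterministic $u>0$.

**Theorem 2** (Bounds for $m=1$)**.** *Assume N2 and let $\lambda=2u/(n\sqrt p)$. Suppose that $g=e^{-1}(2u/\sqrt n)^{\gamma_2}$ is at least $\max(1,2/\gamma_2)$. With probability at least $1-e^{1-g}$,*

$$\frac{\|X(\hat\beta-\beta^*)\|^2}{np}\leqslant\frac{16su^2}{\kappa^2n^2},\qquad \frac{\|\hat\beta-\beta^*\|_{2,1}}{\sqrt p}\leqslant\frac{9su}{2\kappa^2n},\qquad |\mathcal M(\hat\beta)|\leqslant\frac{9\phi_{\max}}{\kappa^2}s.$$

**Remark IV:** These bounds imply (15)–(17) of [14]. Under (11) we have $g\geqslant e^{-1}(4M_3n^\delta)^{\gamma_2/2}$, so the probability tends to one uniformly in $p$. It is at least the value $1-(np)^{1-M_1}-p^{1-M_2}-p^{1-M_3}$ printed in [14] whenever $g\geqslant1+(M_1-1)\log(np)$.

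We do not claim the printed value for all $p$, and it cannot hold for all $p$. To see this, fix $n$ and take $p$ identical copies of one series with unbounded noise. The prediction error is then an unbounded random variable that does not depend on $p$. Its claimed upper bound stays bounded, since $\kappa\geqslant1/(2\sqrt n)$, while the printed probability tends to one for $M_1,M_2,M_3>1$. The appendix of [14] works with a different, $p$-dependent $u$, whose probability bound we do not reproduce.

### 3.2 Consistent Recovery of Change Points

As in [14], we now take $m=1$ and allow the weights to depend on the data. Define

$$b_{\mathcal M^*}=\min_{i\in\mathcal M^*}\|\beta_i^*\|/\sqrt p,\qquad \Psi=X_{\mathcal M^*}^\top X_{\mathcal M^*}/n.$$

Let $\phi_1$ be the smallest eigenvalue of $\Psi$. Let $\phi_2$ be the largest singular value of the rectangular matrix $n^{-1}X_{\mathcal M_c^*}^\top X_{\mathcal M^*}\Psi^{-1}X_{\mathcal M^*}^\top$.

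Let $\tilde\beta$ minimize (3) among vectors supported in $\mathcal M^*$, and put

$$\tilde S=\frac1{np\lambda}X_{\mathcal M^*}^\top(Y-X\tilde\beta). \tag{12}$$

The KKT conditions of this restricted problem give $\|\tilde S_i\|\leqslant w_i$, with $\tilde S_i=w_i\tilde\beta_i/\|\tilde\beta_i\|$ when $\tilde\beta_i\ne0$.

**Theorem 3.** *Assume N3 and fix $0<k<1$. Let $\mathcal B$ be the event on which the following hold:*

*B1* $\ b_{\mathcal M^*}\geqslant\dfrac{2u}{n\phi_1}$;

*B2* $\ \lambda\leqslant\dfrac{b_{\mathcal M^*}\phi_1}{2w_i\sqrt p}$ *for all* $i\in\mathcal M^*$;

*B3* $\ \lambda\geqslant\dfrac{2u\phi_2}{(1-k)w_in\sqrt p}$ *for all* $i\in\mathcal M_c^*$;

*B4* $\ \|n^{-1}X_i^\top X_{\mathcal M^*}\Psi^{-1}\tilde S\|<kw_i$ *for all* $i\in\mathcal M_c^*$.

*Then*

$$\mathrm P\big(\mathcal M(\hat\beta)=\mathcal M^*\big)\geqslant\mathrm P(\mathcal B)-\frac{65\,vn}{u^2}.$$

*In particular, if $v$ is fixed, (11) holds and $\mathrm P(\mathcal B)\to1$, then recovery is exact with probability tending to one, however $p$ and $s$ grow.*

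**Remark V:** This is [14, Theorem 3], with three points of reading made explicit.

- Its conclusion "$\mathrm P=1$" is understood in the limit, as in the abstract of [14].
- B2 and B3 have the form that the derivation in its appendix yields, with the square root over $p$ alone.
- The symbol $\tilde S$ in B4 is not defined in [14], and we use (12). The other candidate is $S=(w_i\beta_i^*/\|\beta_i^*\|)_{i\in\mathcal M^*}$. For $p=1$ our proof covers that reading too. For $p=2$ that reading makes the theorem false, by Example 2.

## 4 Two Examples

**Example 1** ($M'$ must depend on the features)**.** Take one series, one feature and $n=\ell^4$ with $\ell$ even. Let $\xi_1,\xi_2,\ldots$ be independent uniform signs, and set

$$\varepsilon_t=(-1)^t\xi_{\lceil t/\ell\rceil},\qquad \bar X_{11}=\sqrt{(n+1)/2},\qquad \bar X_{1t}=(-1)^t/\sqrt2\quad(t\geqslant2).$$

Then $\sum_t\bar X_{1t}^2=n$. The noise is centered and bounded by $1$, and its interval sums are bounded by $2$. Its $\beta$-mixing coefficients vanish from lag $n^{1/4}$ on. The lag in A4, as specified in the proof in [14], has order $\sqrt{n/\log n}$. Thus A1–A4 hold.

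Let $\mathcal M^*=\{1\}$. On the cone in (5) we have $\|\Delta\|\leqslant4|\Delta_1|$ and $\|X\Delta\|\geqslant\sqrt{n/2}\,|\Delta_1|$, so $\kappa^2\geqslant1/32$. The prediction bound of [14] would therefore give $\|X(\hat\beta-\beta^*)\|^2\leqslant512M'^2\log n$. Condition (4) at time $2$ would then give

$$|X_2^\top\varepsilon|\leqslant n\lambda+\|X_2\|\,\|X(\hat\beta-\beta^*)\|\leqslant17M'\sqrt{n\log n}.$$

However, $X_2^\top\varepsilon=(\ell\sum_{h\leqslant\ell^3}\xi_h-\xi_1)/\sqrt2$, so $n^{-5/8}X_2^\top\varepsilon$ converges in law to $N(0,1/2)$. For every fixed $M'$, the prediction bound holds with probability tending to zero.

**Example 2** ($\tilde S$ cannot be replaced by $S$)**.** Take $m=1$, $p=2$, $\varepsilon=0$ and $n=2\ell$ with $\ell$ even. Let the only jumps be $\beta_1^*=6ce_1$ and $\beta_{\ell+1}^*=6ce_2$, and choose $\lambda$ so that $np\lambda=c\ell$. Use weight $1$ on $\mathcal M^*$, weight $3/4$ at $i_0=1+\ell/2$, and weight $2$ elsewhere. Let $k=0.95$. Here

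$$(n\Psi)^{-1}=I_2\otimes\frac1\ell\begin{pmatrix}1&-1\\-1&2\end{pmatrix}$$

has norm at most $3/\ell$, so B2 holds. B1 and B3 hold for large $c$. With $S$ in place of $\tilde S$, the left side of B4 is $1/\sqrt2<3k/4$ at $i_0$ and at most $1$ elsewhere. So that version of B4 holds as well.

Suppose $\mathcal M(\hat\beta)=\mathcal M^*$, and let $z,z'$ be the unit directions of the two estimated jumps. Solving (4) on $\mathcal M^*$ gives

$$6e_1=\alpha z-z',\qquad 6e_2=\alpha'z'-z$$

for some $\alpha,\alpha'>0$. The triangle inequality puts both in $[5,7]$. Taking the inner product of the two equations gives $\langle z,z'\rangle=(\alpha+\alpha')/(\alpha\alpha'+1)\geqslant1/5$. Hence $\|z+z'\|/2\geqslant\sqrt{3/5}>3/4$. But (4) at $i_0$ requires $\|z+z'\|/2\leqslant3/4$. Recovery therefore fails for every such $n$.

## References

[1] P. J. Bickel, Y. Ritov and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 37:1705–1732, 2009.

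[2] K. Bleakley and J.-P. Vert. The group fused Lasso for multiple change-point detection. arXiv:1106.4199, 2011.

[3] A. S. Dalalyan, M. Hebiri and J. Lederer. On the prediction performance of the Lasso. *Bernoulli*, 23:552–581, 2017.

[4] P. Doukhan. *Mixing: Properties and Examples*. Springer, 1994.

[5] S. Foucart. The sparsity of LASSO-type minimizers. arXiv:2209.04986, 2022.

[6] S. Foucart, E. Tadmor and M. Zhong. On the sparsity of LASSO minimizers in sparse data recovery. arXiv:2004.04348, version of March 2022.

[7] Z. Harchaoui and C. Lévy-Leduc. Multiple change-point estimation with a total variation penalty. *J. Amer. Statist. Assoc.*, 105:1480–1493, 2010.

[8] K. Lounici, M. Pontil, A. B. Tsybakov and S. van de Geer. Taking advantage of sparsity in multi-task learning. arXiv:0903.1468, 2009.

[9] F. Merlevède, M. Peligrad and E. Rio. A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probab. Theory Related Fields*, 151:435–474, 2011.

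[10] S. Negahban, P. Ravikumar, M. J. Wainwright and B. Yu. A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. *Statist. Sci.*, 27:538–557, 2012.

[11] J. Qian and J. Jia. On pattern recovery of the fused Lasso. arXiv:1211.5194, 2012.

[12] J. Dedecker and C. Prieur. Coupling for $\tau$-dependent sequences and applications. *J. Theoret. Probab.*, 17:861–885, 2004.

[13] C. R. Rojas and B. Wahlberg. On change point detection using the fused lasso method. arXiv:1401.5408, 2014.

[14] R. Song. On detecting multiple simultaneous change-points in high dimensional non-stationary time series. arXiv:2609.15479, 2026.

[15] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory*, 55:2183–2202, 2009.

## Appendix

**Proof of Theorem 1:** Put $R=\lambda\sqrt{sp}/\kappa$.

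**The noise level is at most $R$.** Choose $(t,r)\in\mathcal M^*$ with $|\bar X_{rt}|=B$. Consider the vector with entry $1$ at $(1,t,r)$, entry $-1$ at $(1,t+1,r)$ if $t<n$, and zeros elsewhere. It lies in the cone of (5) and has norm at least $1$. By (2), its image under $X$ has the single nonzero entry $\bar X_{rt}$. This proves (10). Together with N1 and (6), it gives

$$\frac{\|\varepsilon\|}{\sqrt{np}}\leqslant M\leqslant\frac{M'\sqrt{s\log(npm)}}{\kappa\sqrt n}=R. \tag{13}$$

**The three bounds.** Write

$$\Delta=\hat\beta-\beta^*,\qquad x=\frac{\|X\Delta\|}{\sqrt{np}},\qquad a=\|\Delta_{\mathcal M^*}\|_{2,1},\qquad d=\|\Delta_{\mathcal M_c^*}\|_{2,1}.$$

In (4), we have $\langle z_i,\Delta_i\rangle=\|\Delta_i\|$ off $\mathcal M^*$ and $\langle z_i,\Delta_i\rangle\geqslant-\|\Delta_i\|$ on $\mathcal M^*$. Pair (4) with $\Delta$ and apply Cauchy–Schwarz and (13):

$$\lambda(d-a)\leqslant\frac{\langle\varepsilon-X\Delta,X\Delta\rangle}{np}\leqslant Rx-x^2. \tag{14}$$

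We claim that $\lambda a\leqslant Rx$. If $d\leqslant3a$, then (5) gives $a\leqslant\sqrt s\,\|\Delta\|\leqslant\sqrt{sp}\,x/\kappa$, which is the claim. If $d>3a$, then $\lambda a\leqslant\lambda(d-a)\leqslant Rx$ by (14).

Adding the claim to (14) once gives $0\leqslant\lambda d\leqslant2Rx-x^2$. Adding it twice gives $\lambda(a+d)\leqslant3Rx-x^2$. Therefore

$$x\leqslant2R,\qquad \lambda\|\Delta\|_{2,1}\leqslant\tfrac94R^2. \tag{15}$$

Finally, $\|z_i\|=1$ on $\mathcal M(\hat\beta)$ and $\|\varepsilon-X\Delta\|\leqslant3R\sqrt{np}$. So (4) yields

$$\lambda^2|\mathcal M(\hat\beta)|\leqslant\frac{\|X^\top(\varepsilon-X\Delta)\|^2}{(np)^2}\leqslant\frac{9\phi_{\max}R^2}{p}. \tag{16}$$

Substituting $R^2=\lambda^2sp/\kappa^2$ in (15) and (16) gives (7)–(9). □

**Proof of Theorem 2:** The derivation of (15) and (16) used only that $\eta=\|\varepsilon\|/\sqrt{np}$ is at most $R$. For the present $\lambda$, these are the asserted bounds. Since $B=1$, (10) gives $R\geqslant y$, where $y=2u/\sqrt n$.

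Let $q=\gamma_2g\geqslant2$. Jensen's inequality and integration of N2 give

$$\mathsf E\eta^q\leqslant\max_{j,t}\mathsf E|\varepsilon_{jt}|^q\leqslant e\,\Gamma(1+g)\leqslant e\,g^g,$$

where the last step uses $g\geqslant1$. As $y^q=(eg)^g$, Markov's inequality gives $\mathrm P(\eta>y)\leqslant e^{1-g}$. □

**Proof of Theorem 3:** Write $\mathcal M^*=\{t_1<\dots<t_s\}$ and $t_{s+1}=n+1$. Let $I_l=\{t_l,\dots,t_{l+1}-1\}$, $n_l=|I_l|$ and $E_l=\sum_{t\in I_l}\varepsilon_{\cdot t}\in\mathbb R^p$.

**Probability part.** N3 gives $\mathsf E\|\varepsilon\|^2\leqslant vnp$. Because the segments are disjoint, it also gives $\mathsf E\sum_l\|E_l\|^2\leqslant vnp$. By Markov's inequality, the bounds

$$\|\varepsilon\|\leqslant2u\sqrt p,\qquad \max_l\|E_l\|\leqslant u\sqrt p/8 \tag{17}$$

hold outside an event of probability at most $(\frac14+64)vn/u^2$. From now on assume (17) and B1–B4.

**The design.** Let $\chi_t\in\mathbb R^n$ be the indicator of $\{t,\dots,n\}$, and let $L=(\chi_{t_1},\dots,\chi_{t_s})$, so that $X_{\mathcal M^*}=I_p\otimes L$. The orthogonal projection $\Pi$ onto the range of $L$ replaces a vector $y$ by its mean $\bar y_l$ on each $I_l$, and by zero before $t_1$. Hence $A=(L^\top L)^{-1}L^\top$ acts by

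$$(Ay)_l=\bar y_l-\bar y_{l-1},\qquad \bar y_0=0.$$

It follows that $H=(L^\top L)^{-1}=AA^\top$ is tridiagonal and that $H_{ll}\geqslant1/n_l$. Its operator norm is $h=1/(n\phi_1)$, so $1/n_l\leqslant h$. Each row of $H$ has at most three nonzero entries and Euclidean norm at most $h$, so its absolute sum is at most $\sqrt3\,h$.

**No change point is missed.** Solving (12) for $\tilde\beta$ gives

$$\tilde\beta_{t_l}-\beta_{t_l}^*=\frac{E_l}{n_l}-\frac{E_{l-1}}{n_{l-1}}-np\lambda\sum_{l'}H_{ll'}\tilde S_{t_{l'}},$$

where the second term is absent for $l=1$. By (17), B1 and B2,

$$\|\tilde\beta_{t_l}-\beta_{t_l}^*\|\leqslant\frac{hu\sqrt p}4+\sqrt3\,hnp\lambda\max_{i\in\mathcal M^*}w_i\leqslant\Big(\frac18+\frac{\sqrt3}2\Big)\sqrt p\,b_{\mathcal M^*}<\|\beta_{t_l}^*\|.$$

Thus $\mathcal M(\tilde\beta)=\mathcal M^*$. When $p=1$ the signs also agree, so $\tilde S=S$. This step did not use B4, which justifies the claim about $p=1$ in Remark V.

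**No change point is added.** By definition, $\phi_2$ is the operator norm of the matrix with rows $(\Pi\chi_i)^\top$, $i\in\mathcal M_c^*$. We claim that

$$\|(I-\Pi)\chi_i\|\leqslant\phi_2\qquad\text{for all }i\in\mathcal M_c^*. \tag{18}$$

If $i\in I_l$, then $n_l\geqslant2$ and $t_l+1\in\mathcal M_c^*$, so

$$\|(I-\Pi)\chi_i\|^2\leqslant\frac{n_l}4\leqslant\frac{(n_l-1)^2}{n_l}\leqslant\|\Pi\chi_{t_l+1}\|^2\leqslant\phi_2^2.$$

If $i<t_1$, the matrix has $t_1-1$ rows equal to $\chi_{t_1}^\top$, so $\phi_2^2\geqslant t_1-1\geqslant\|(I-\Pi)\chi_i\|^2$. This proves (18).

By (12), the residual is

$$Y-X\tilde\beta=\big(I_p\otimes(I-\Pi)\big)\varepsilon+p\lambda X_{\mathcal M^*}\Psi^{-1}\tilde S.$$

For $i\in\mathcal M_c^*$, apply Cauchy–Schwarz and (18) to the first term and B4 to the second. Then (17) and B3 give

$$\frac{\|X_i^\top(Y-X\tilde\beta)\|}{np}\leqslant\frac{\phi_2\|\varepsilon\|}{np}+k\lambda w_i\leqslant\frac{2u\phi_2}{n\sqrt p}+k\lambda w_i\leqslant\lambda w_i.$$

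So $\tilde\beta$ satisfies all of (4). For $m=1$ the matrix $X$ is invertible, and (3) has a unique solution. Therefore $\hat\beta=\tilde\beta$ and $\mathcal M(\hat\beta)=\mathcal M^*$. □

**Verification of Remark I:** Fix a series and drop the index $j$. Let $\varphi_K$ be truncation to $[-K,K]$. The quantity used in [14] is

$$V=\sup_{K\geqslant1}\sup_t\Big\{\mathsf{Var}\,\varphi_K(\varepsilon_t)+2\sum_{q\geqslant1}\big|\mathsf{Cov}(\varphi_K(\varepsilon_t),\varphi_K(\varepsilon_{t+q}))\big|\Big\}.$$

The $\tau$-mixing coefficient of [12] satisfies $\mathsf E\big|\mathsf E[f(\varepsilon_{t+q})\mid\varepsilon_1,\dots,\varepsilon_t]-\mathsf Ef(\varepsilon_{t+q})\big|\leqslant\tau(q)$ for every $1$-Lipschitz $f$. Splitting according to whether $|\varepsilon_t|\leqslant q$ bounds the absolute covariance at lag $q$ by

$$q\,\tau(q)+\big(\mathsf E\,\varepsilon_t^2\mathbf 1_{\{|\varepsilon_t|>q\}}\big)^{1/2}\big(\mathsf E\,\varepsilon_{t+q}^2\big)^{1/2}.$$

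Under N2 and the assumption $\tau(q)\leqslant\exp(-cq^{\gamma_1})$ of [14], this is summable uniformly in $t$, $K$ and $j$. Hence $V$ is finite. Expanding the variance gives $\mathsf{Var}\sum_{t\in I}\varphi_K(\varepsilon_t)\leqslant V|I|$. The noise in [14] is centered, so letting $K\to\infty$ in $L^2$ gives N3 with $v=V$. □
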